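# One Sample per Parameter: Compute-Optimal Neural Scaling Laws with Soft Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeon and Van Roy (2022) obtain a linear compute-optimal relation between model and data set sizes by minimizing an error upper bound for an infinitely wide ReLU network with Dirichlet process weights. Their bound concerns binary labels, but their experiments use *soft labels*, that is, the label probabilities themselves. We determine the optimal error under soft labels, with matching upper and lower bounds. For input dimension $d\ge4$ and scale parameter $K$, the best network of width $n$ that can be learned from $t$ samples has error $\exp(-(2+o(1))\min\{n,t/d\}/K)$ with high probability. The allocation that minimizes median error is therefore asymptotically one sample per parameter, with no logarithmic factor and no dependence on $d$ or $K$. The error law fails for $d=2,3$. Expected error obeys a different law: rare pairs of nearly parallel hidden units make it $t^{-(d+2)}$, up to logarithmic factors.

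## 1 Introduction

The cost of training a neural network is roughly its parameter count times its number of training samples. Hoffmann et al. (2022) found empirically that the two factors should grow in proportion. Jeon and Van Roy (2022) sought a mathematical account of this finding. For data generated by a particular infinitely wide network, they bound the error at width $n$ and sample size $t$ by $\tilde O(K/n+dK/t)$. Under a budget $C=ndt$, this bound is smallest when $nd$ and $t$ are both $\tilde\Theta(\sqrt C)$.

The minimizer of an upper bound need not minimize the error, so they also test the relation experimentally. Their appendix records one change made for these experiments: the learner receives the probability of each label in place of a sampled label. The stated purpose is variance reduction. The change leaves the population objective intact, but we show that it changes the form of the optimal scaling law.

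We characterize that law. At budget $C$, the optimal median error is $\exp(-(2+o(1))\sqrt C/(dK))$, whereas the earlier bound is $\tilde O(C^{-1/2})$. Linear allocation is nevertheless optimal, and we identify its constant. This conclusion concerns the error itself, optimized over all algorithms. For expected error, which is the criterion of Jeon and Van Roy, soft labels improve their bound to $\tilde O(C^{-(d+2)})$ and no further.

Like that work, we charge an algorithm only for its parameter and sample counts, so our results do not describe any particular gradient method. We hold $d$ and $K$ fixed and treat labels and weights as real numbers. Our lower bounds also hold for binary labels, which can be simulated from soft ones. Our upper bounds require soft labels.

## 2 Formulation and Insights

Let $\mu=\mathcal N(0,I_d)$, let $\sigma$ be the logistic sigmoid, and let $f$ be the random function defined in Section 3. The data are $(X_j,\sigma(f(X_j)))$ for $j\le t$, where the $X_j\sim\mu$ are iid and independent of $f$. An *$(n,t)$-algorithm* measurably maps the data, and possibly an independent seed, to a network $\hat f(x)=\sum_{i\le n}\hat a_i\mathrm{ReLU}(\hat w_i^\top x)$. Its error is the excess cross-entropy
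$$\mathcal L=\int \mathbf d_{\rm KL}\big(\sigma(f(x))\,\|\,\sigma(\hat f(x))\big)\,\mu(dx),$$
which is a random variable. The following table summarizes our results.

| Labels and criterion | Error | Allocation of $C=ndt$ |
|---|---|---|
| Binary, mean (earlier upper bound) | $\tilde O(K/n+dK/t)$ | $nd=\tilde\Theta(\sqrt C)$ minimizes the bound |
| Soft, median, $d\ge4$ | $e^{-(2+o(1))\min\{n,t/d\}/K}$ | $nd\sim t\sim\sqrt C$ |
| Soft, mean, $d\ge2$ | $\tilde\Theta(t^{-(d+2)})$, attained at width $O(\ln t)$ | $n$ is polylogarithmic in $C$ |

A count of unknowns explains the second row. The $i$th hidden unit of $f$ has weight about $e^{-i/K}$ and has $d$ degrees of freedom. Each soft label supplies one equation. One might therefore hope to learn $t/d$ units, of which the model can keep $n$.

This count is not a proof, and it is misleading for $d\le3$. The unlearned units perturb every equation, so recovery must be stable. Moreover, a ReLU network is piecewise linear, so a new sample can be redundant with positive probability. Most of our analysis addresses these two difficulties.

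The third row has a different source. Two leading units lie within angle $1/t$ of each other with probability of order $t^{-(d-1)}$. The data then often reveal only the sum of their weight vectors, which leaves an error of order $t^{-3}$. This event governs the mean, although an average over a fixed number of trials is unlikely to include it. We therefore study both the mean and the median.

## 3 Data Generating Process

We use the process of Jeon and Van Roy in stick-breaking form (Sethuraman, 1994). Fix $K>0$. Let $B_i\sim\mathrm{Beta}(1,K)$, uniform signs $\varsigma_i$, and uniform directions $w_i\in\mathbb S^{d-1}$ be independent. Set $R_i=\prod_{l\le i}(1-B_l)$ and $\theta_i=B_iR_{i-1}$, so that $\sum_i\theta_i=1$. Then
$$f(x)=\sqrt{K+1}\sum_{i\ge1}\varsigma_i\theta_i\mathrm{ReLU}(w_i^\top x).$$
Let $f_m$ be the sum of the first $m$ terms, so that $|f(x)-f_m(x)|\le\sqrt{K+1}\,R_m|x|$. The variables $-\ln(1-B_i)$ are exponential with mean $1/K$, and $\ln B_i$ is integrable. Hence, almost surely,
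$$\ln R_m=-m/K+o(m),\qquad \max_{i\le m}|\ln\theta_i+i/K|=o(m).\tag{1}$$

Write $\angle(w,w')=\arccos|w^\top w'|$. A family of directions is *$\Delta$-separated* if all its pairwise angles are at least $\Delta$. The variables $\angle(w_i,w_l)$, $i<l$, are pairwise independent, with density proportional to $\sin^{d-2}$. In particular,
$$\mathbb P(w_1,\dots,w_m\text{ are not }\Delta\text{-separated})\le Am^2\Delta^{d-1}.\tag{2}$$

Throughout, $c$ and $A$ are positive constants that may change between occurrences. They depend only on $d$, $K$, and the fixed parameters $\alpha$ and $\epsilon$. Size parameters are assumed sufficiently large, and *with high probability* means with probability tending to one.

## 4 General Theoretical Results

The results of this section use random directions and inputs but no distribution on output weights. Let $s_0(x)=1$ and $s_i(x)=\mathrm{sign}(w_i^\top x)$, and define
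$$\Phi(x)=\big(s_i(x)\,x\big)_{i=0}^m\in\mathbb R^p,\qquad p=(m+1)d.$$
Let $J_t$ have rows $\Phi(X_1)^\top,\dots,\Phi(X_t)^\top$. Up to column signs, this is the Jacobian of $\ell^\top x+\sum_i\pm|v_i^\top x|$ on the sample, at weight vectors $v_i$ pointing along $w_i$.

**Theorem 1 (conditioning at the interpolation threshold).** *For all $d\ge4$ and $\alpha>1$, if $m\to\infty$ and $t\ge\alpha md$, then with high probability $|J_tu|\ge e^{-A\ln^3m}|u|$ for all $u\in\mathbb R^p$.*

To pass from the Jacobian to the network, we limit how many weights can have comparable size. Call
$$h(x)=\ell^\top x+\sum_{i\le m}a_i|\tilde w_i^\top x|\tag{3}$$
*regular* if its unit directions $\tilde w_i$ are $m^{-5/6}$-separated and every interval $[b,eb]$ with $b>0$ contains at most $2\ln^2m$ of the $|a_i|$.

**Theorem 2 (stable recovery).** *For all $d\ge4$ and $\alpha>1$, if $m\to\infty$ and $t=\lceil\alpha md\rceil$, then the following holds with high probability. For every regular $h$ with directions $w_1,\dots,w_m$, every regular $\hat h$ with arbitrary directions, and every $x$,*
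$$|\hat h(x)-h(x)|\le e^{A\ln^3m}\,|x|\,\max_{j\le t}|\hat h(X_j)-h(X_j)|.$$

The amplification factor is $e^{o(m)}$, so it does not affect the exponent of an exponentially small perturbation. Both proofs are in Appendix A.

## 5 Our Learning Model

Since $|y|=2\,\mathrm{ReLU}(y)-y$, the truncation $f_m$ has the form (3), and every function of that form is a ReLU network of width $m+2$.

Fix $\alpha>1$ and let $m=\min\{n-2,\lfloor t/(\alpha d)\rfloor\}$. Our algorithm inverts the sigmoid and searches a fixed countable dense set of regular networks. It returns the first one that is within $e^{-m/(\alpha K)}$ of $f$ on the first $\lceil\alpha md\rceil$ inputs. If there is none, it returns zero.

### 5.1 Error Bounds

We first bound the error of this algorithm.

**Theorem 3 (error upper bound).** *For all $d\ge4$ and $\epsilon>0$, if $\alpha$ is close enough to one and $n,t\to\infty$, then with high probability*
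$$\mathcal L\le\exp\left(-\frac{2-\epsilon}{K}\min\left\{n,\frac td\right\}\right).$$

The next two results show that neither term in the minimum can be improved.

**Theorem 4 (misspecification error lower bound).** *For all $d\ge4$ and $\epsilon>0$, with high probability as $n\to\infty$, every network of width $n$ has $\mathcal L\ge e^{-(2+\epsilon)n/K}$.*

**Theorem 5 (estimation error lower bound).** *For all $d\ge4$ and $\epsilon>0$, every sequence of algorithms using $t\to\infty$ samples has $\mathcal L\ge e^{-(2+\epsilon)t/(dK)}$ with high probability.*

Theorem 3 does not extend to dimensions two and three, even with a smaller constant in the exponent.

**Theorem 6 (failure in low dimension).** *For $d\in\{2,3\}$ and all $\epsilon>0$, every algorithm using $t$ samples has $\mathbb P(\mathcal L\ge e^{-\epsilon t})\ge c$ for large $t$.*

We finally turn to the mean.

**Theorem 7 (expected error bounds).** *For all $d\ge2$, every algorithm using $t$ samples has $\mathbb E[\mathcal L]\ge ct^{-(d+2)}$. For large $t$, some algorithm of width at most $A\ln t$ has $\mathbb E[\mathcal L]\le t^{-(d+2)}(\ln t)^A$.*

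The proofs are in Appendices B and C. The lower bounds in Theorems 5–7 allow $\hat f$ to be any function, so they cover Bayesian predictors. Theorem 4 must restrict the predictor, since an unrestricted readout could recover the entire data set from real-valued weights.

### 5.2 Relation to Earlier Bounds

The closest results are the upper bounds of Jeon and Van Roy (2022, 2024) for this process with binary labels. Nguyen and Barbier (2026) derive Bayes-optimal scaling laws and an effective width for noisy networks in high dimension, using a nonrigorous cavity method. Ren et al. (2025) analyze SGD for orthogonal units with power-law weights. Proportional allocations also arise in random feature models (Maloney et al., 2022; Paquette et al., 2024), where the hidden units are not learned.

Soft labels have been studied as a means of variance reduction (Menon et al., 2021), and $d$ of them determine a linear teacher (Phuong and Lampert, 2019). Sontag (2002) shows that $2r+1$ generic experiments identify an analytic model with $r$ parameters. Stock and Gribonval (2021) study ReLU identifiability and the obstruction posed by exactly parallel units. Montanari and Zhong (2022) and Karhadkar et al. (2023) establish full row rank of the Jacobian in overparameterized regimes. These results do not give the quantitative stability, in fixed dimension and at one sample per parameter, that an infinitely wide teacher requires.

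Our proofs borrow several ideas. Lemma 14 uses the random-subset argument of Katz and Trevisan (2000) for locally decodable codes, which is related to pinning in sparse random matrices (Coja-Oghlan et al., 2020). Lemma 15 adapts the use of integer determinants to count small eigenvalues (Lück, 1994). Theorem 2 follows the outline of the small-ball method (Mendelson, 2015).

### 5.3 Compute-Optimal Allocations

Let $\mathcal M(n,t)$ and $\mathcal A(n,t)$ be the infima, over $(n,t)$-algorithms, of the median and the mean of $\mathcal L$, respectively.

**Theorem 8 (compute-optimal allocation).** *For all $d\ge4$ and $K>0$, if $(n^*,t^*)$ minimizes $\mathcal M$ subject to $ndt\le C$, then as $C\to\infty$,*
$$\frac{n^*d}{\sqrt C}\to1,\qquad\frac{t^*}{\sqrt C}\to1,\qquad\ln\mathcal M(n^*,t^*)=-(2+o(1))\frac{\sqrt C}{dK}.$$
*For all $d\ge2$, the minimum of $\mathcal A$ under the same constraint is $\tilde\Theta(C^{-(d+2)})$, and every minimizer has $n\le(\ln C)^A$.*

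The proof, in Appendix D, applies with the median replaced by any fixed quantile. For these criteria, $d$ and $K$ affect the error that a budget buys but not the limiting split of that budget.

## 6 Closing Remarks

For the labels used in the experiments of Jeon and Van Roy, linear scaling minimizes typical error, with asymptotically one sample per parameter. The same allocation is far from optimal for expected error. A compute-optimal scaling law therefore depends on how error is aggregated across realizations. It remains open whether gradient methods can attain these rates, and how the law changes when $d$ and $K$ grow with the budget.

## Appendix A. Proofs of General Results

### A.1 General Lemmas

Let $\|\cdot\|$ be the $L^2(\mu)$ norm, and let $\mathrm{dist}(h,h')=\|\sigma\circ h-\sigma\circ h'\|$.

**Lemma 9 (error and distance).** *We have $2\,\mathrm{dist}(f,\hat f)^2\le\mathcal L\le\|f-\hat f\|^2$. Moreover, suppose that $|h(x)|\le\sqrt{K+1}|x|$, and that $|h-h'|\ge b$ on a subset of $\{|x|\le r\}$ of measure $\rho$, where $b\le1$. Then $\mathrm{dist}(h,h')^2\ge ce^{-Ar}\rho b^2$.*

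*Proof.* The first two bounds follow from Pinsker's inequality and from $\sigma'\le1/4$. For the last, $\sigma'(y)\ge e^{-|y|}/4$ gives $|\sigma(y)-\sigma(y')|\ge e^{-|y|-1}\min\{1,|y-y'|\}/4$. ∎

We probe piecewise linear functions along random arcs. Let $(x,\xi)\sim\nu=\mu\otimes\mu$ and $x_s=x\cos s+\xi\sin s$. This process is stationary, with marginal $\mu$. The *arc of length $\delta$ crosses $w$* if $w^\top x$ and $w^\top x_\delta$ have opposite signs. Almost surely, $s\mapsto w^\top x_s$ has exactly one zero in $[0,\pi)$.

**Lemma 10 (random arcs).** *For all unit vectors $w,w'$ and all $\delta,\delta'\in(0,1]$:*

1. *The arc of length $\delta$ crosses $w$ with probability $\delta/\pi$.*
2. *The probability that it crosses $w$ and that the arc of length $\delta'$ crosses $w'$ is at most $3\delta\delta'/\angle(w,w')$.*
3. *If $w^\top w'\ge0$, it crosses both in opposite directions with probability at most $\delta/(2\pi)$.*

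*Proof.* Let $\chi_w=(\mathrm{sign}(w^\top x_\delta)-\mathrm{sign}(w^\top x))/2$ and $r=w^\top w'$. The arcsine formula for Gaussian signs gives
$$\mathbb E[\chi_w\chi_{w'}]=\big(\arcsin r-\arcsin(r\cos\delta)\big)/\pi.$$
Taking $w'=w$ proves the first claim. For $r\ge0$ the expectation is nonnegative, so opposite crossings carry at most half the probability of a joint crossing. This proves the third.

The event in the second claim requires $|w^\top x|\le|w^\top\xi|\tan\delta$ and $|w'^\top x|\le|w'^\top\xi|\tan\delta'$. The density of $(w^\top x,w'^\top x)$ is at most $1/(2\pi\sin\angle(w,w'))$. Conditioning on $\xi$ and averaging bounds the probability by $2\tan\delta\tan\delta'/(\pi\sin\angle(w,w'))$, which suffices. ∎

**Lemma 11 (gradients control values).** *If $g$ is linear on each cell of an arrangement of $N\ge1$ hyperplanes through the origin, then $\mu(|g|<b|\nabla g|)\le AN^{d-1}b$ for all $b>0$.*

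*Proof.* There are at most $AN^{d-1}$ cells, and $\mu(|v^\top x|<b|v|)\le b$ for each fixed $v$. ∎

A *term* is a function of one of two kinds:

- $\mathrm{sign}(w^\top x)\,u^\top x$, with direction $w$ and *size* $|u|$. This includes a single unit $a|w^\top x|$.
- $a|w^\top x|+a'|w'^\top x|$ with $w^\top w'\ge0$, with directions $w,w'$ and *size* $|aw+a'w'|$.

Every term is even. A term of size $\gamma$ is at most $\sqrt2\gamma|x|$ in absolute value. For the second kind, this follows from the triangle inequality if $aa'\le0$, and from $\gamma^2\ge a^2+a'^2$ otherwise.

**Lemma 12 (small-ball bound).** *There is $\tau=e^{-A\ln^2m}$ with the following property. Let $g(x)=u_0^\top x+\sum_{i=1}^Ng_i(x)$, where $N\le2m$ and $g_i$ is a term of size $\gamma_i$. Put $\gamma_0=|u_0|$, and let $\angle_{il}$ be the least angle between a direction of $g_i$ and one of $g_l$. Suppose that, for some $k\ge1$ and $\rho\in[1/m,1]$, at least $k$ of $\gamma_0,\dots,\gamma_N$ are at least one, and*
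$$\sum_{i\ne l\in I}\angle_{il}^{-1}\le|I|^2/\rho\quad\text{for all }I\subseteq[N]\text{ with }|I|\ge k.$$
*Then $\mu(|g(x)|\ge\tau,\ |x|\le\ln m)\ge c\rho$.*

*Proof.* The measure of $\{|x|>\ln m\}$ decays faster than any power of $m$. If $\gamma_0\ge1$, the result follows from $g(x)-g(-x)=2u_0^\top x$.

Otherwise, let $\beta=m^{-d-3}$ and $I_j=\{i\ge1:\gamma_i\ge\beta^j\}$. Since $k\le|I_j|\le2m$, some $j\le\log_2m+1$ has $|I_{j+1}|\le2|I_j|$. Let $\bar g=u_0^\top x+\sum_{i\in I_{j+1}}g_i$, and consider an arc of length $\delta=\rho/(1000|I_j|)$.

For each $i\in I_j$ we define an event $E_i$ on which $\nabla g_i$ changes by at least $\gamma_i$ between the endpoints. For a term of the first kind, $E_i$ is the event that the arc crosses $w$. For the second kind, assume $|a|\ge|a'|$, and require that the arc cross $w$ without crossing $w'$ in the opposite direction. The change then has norm $2|a|$ or $2\gamma_i$, and both are at least $\gamma_i$. By Lemma 10, $\nu(E_i)\ge\delta/(2\pi)$.

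Let $E_i'$ be the part of $E_i$ on which no direction of another term of $\bar g$ is crossed. These events are disjoint, and
$$2\mu\big(|\nabla\bar g|\ge\beta^j/2\big)\overset{(a)}{\ge}\sum_{i\in I_j}\nu(E_i')\overset{(b)}{\ge}\frac{|I_j|\delta}{2\pi}-\frac{12\delta^2|I_{j+1}|^2}{\rho}\ge10^{-4}\rho,$$
where $(a)$ holds because one endpoint must have a large gradient, and $(b)$ uses Lemma 10 and the hypothesis on angles.

By Lemma 11, $|\bar g|\ge m^{-d-1}|\nabla\bar g|$ outside a set of measure $Am^{-2}=o(\rho)$. For $|x|\le\ln m$, we have $|g-\bar g|\le3m\beta^{j+1}\ln m\le\beta^jm^{-d-1}/4$. Hence $|g|\ge\beta^jm^{-d-1}/4\ge\tau$ on a set of the required measure. ∎

### A.2 Lemmas Pertaining to the Jacobian

Assume $d\ge4$, so that $\angle(w_1,w_2)^{-5/2}$ is integrable. By the weak law for pairwise independent variables, the event
$$\mathcal E=\Big\{\sum_{i\ne l\le m}\angle(w_i,w_l)^{-5/2}\le Am^2\Big\}$$
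has high probability for suitable $A$. On $\mathcal E$ we have, using Hölder's inequality for the second bound,
$$\min_{i\ne l}\angle(w_i,w_l)\ge cm^{-4/5},\qquad\sum_{i\ne l\in I}\angle(w_i,w_l)^{-1}\le A|I|^2\Big(\frac m{|I|}\Big)^{4/5}\quad(\emptyset\ne I\subseteq[m]).\tag{4}$$

In Lemmas 13–15, fix $\alpha>1$ and set $t=\lceil\alpha p\rceil$ and $\eta=1-1/\alpha$. Let $Z_j$ be the set of $x$ for which $\Phi(x)$ lies in the row space of $J_j$. These sets increase with $j$. For a large fixed integer $D$, let $\delta=\pi D/t$. Let $S(w)$ be the set of $(x,\xi)$ whose arc of length $\delta$ crosses $w$, so that $\nu(S(w))=D/t$. Write $S_i=S(w_i)$. Constants do not depend on $D$.

We first show that $Z_t$ has positive density near most of the hyperplanes.

**Lemma 13 (redundant inputs are evenly spread).** *For each $i\le m$, with probability at least $1-A/D$, we have $\nu(x\in Z_t\mid S_i)\ge\eta/4$.*

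*Proof.* Let $\mathcal R=\{j\le t:X_j\in Z_{j-1}\}$. Every index outside $\mathcal R$ increases the rank, so $|\mathcal R|\ge t-p\ge\eta t$. Attach an independent $\xi_j\sim\mu$ to each input, and let
$$N(w)=\#\{j\in\mathcal R:(X_j,\xi_j)\in S(w)\}.$$

Deleting a column lowers the rank of the first $k$ rows by zero or one, and this loss is nondecreasing in $k$. The deletion therefore changes the membership of at most one index in $\mathcal R$. Deleting row $j$ causes a loss of zero or one that is nonincreasing in $k\ge j$, so it changes the membership of at most one other index. Consequently, resampling one $w_i$ changes at most $2d$ memberships, and resampling $(X_j,\xi_j)$ changes at most two besides that of $j$.

Let $\mathcal R'$ be the set obtained after one such resampling. The pair $(\mathcal R,\mathcal R')$ is unchanged by a simultaneous rotation of all directions and inputs, and by positive rescaling of any input. Hence each individual $(X_k,\xi_k)$, including a resampled copy, has conditional law $\nu$ given $(\mathcal R,\mathcal R')$.

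For fixed $w$, this gives $\mathbb E[N(w)]\ge\eta D$. It also shows that a resampling changes $N(w)$ by at most a sum of $2d$ indicators, each with conditional mean $D/t$. The Efron–Stein inequality yields
$$\mathrm{Var}\,N(w)\le\tfrac12(t+m)\,4d^2D/t\le4d^2D.$$
To apply this at $w=w_i$, replace $w_i$ by an independent copy in the definition of $\mathcal R$ only. This changes the count by at most $2d$. By Chebyshev's inequality, $N(w_i)\ge\eta D/2$ with probability at least $1-A/D$.

Given the directions, $N(w_i)-\sum_{j\le t}\nu(S_i\cap\{x\in Z_{j-1}\})$ is a sum of martingale differences with total variance at most $D$. Another application of Chebyshev's inequality, with $Z_{j-1}\subseteq Z_t$, gives $t\,\nu(S_i\cap\{x\in Z_t\})\ge\eta D/4$ with probability at least $1-A/D$. ∎

Two nearby points of $Z_t$ impose a short linear relation on the kernel of $J_t$. The next proof finds many such relations for almost every unit.

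**Lemma 14 (nearly full rank).** *$\dim\ker J_t/m\to0$ in probability.*

*Proof.* Let $V=\ker J_t$, and write its elements in blocks as $u=(u_0,\dots,u_m)$. For $x\in Z_t$ and $u\in V$, we have $(\sum_ls_l(x)u_l)^\top x=0$. The vector in parentheses is constant on each cell, and a nonzero linear function vanishes on a null set. Hence, for almost every $x\in Z_t$,
$$\sum_{l=0}^ms_l(x)u_l=0\quad\text{for all }u\in V.\tag{5}$$

We exclude two sets of arcs. Let $\mathcal X$ be the set of $(x,\xi)$ with $x\in Z_t$ and $x_{k\delta}\notin Z_t$ for $1\le k\le D^2$. Its time shifts by $0,\delta,\dots,D^2\delta$ are disjoint, so $\nu(\mathcal X)\le D^{-2}$. Let $\mathcal Y$ be the set on which the arc of length $D^2\delta$ crosses more than $D^5$ of the $w_l$. Markov's inequality gives $\nu(\mathcal Y)\le D^{-2}$.

On $\mathcal E$, Lemma 10 and (4) give $\int(\sum_i\mathbf 1_{S_i})^2d\nu\le AD^2$. By Cauchy–Schwarz,
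$$\sum_{i\le m}\nu(\mathcal X\cup\mathcal Y\mid S_i)\le\frac tD\cdot\frac{\sqrt2}{D}\cdot AD\le\frac{Am}D.$$
Call $(x,\xi)$ *useful* if $x\in Z_t$ and $(x,\xi)\notin\mathcal X\cup\mathcal Y$. Call $i$ *good* if $\nu(\text{useful}\mid S_i)\ge\eta/8$. By the last display and Lemma 13, the expected number of indices that are not good, counted on $\mathcal E$, is at most $Am/D$.

Fix a good $i$. For $(x,\xi)\in S_i$, let $T$ be the set of $l\ne i$ such that the arc of length $D^2\delta$ crosses $w_l$. For a useful pair, $|T|\le D^5$, and some $x_{k\delta}\in Z_t$ with $1\le k\le D^2$ lies on the other side of $w_i^\perp$ from $x$. Subtracting (5) at these two points shows that, for almost every useful pair,
$$u\in V\ \text{ and }\ u_l=0\text{ for all }l\in T\quad\Longrightarrow\quad u_i=0.\tag{6}$$
By Lemma 10 and (4), $\nu(l\in T\mid S_i)\le AD^3m^{-1/5}$ for each $l$. So $T$ meets any fixed set of at most $D^5m^{1/6}$ indices with conditional probability $o(1)$. We can therefore choose greedily $\lfloor m^{1/6}\rfloor$ pairwise disjoint sets, each of size at most $D^5$, that satisfy (6).

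Now put each index into a random set $P$ independently with probability $1/D$. For a good $i$, the probability that $P$ contains none of its sets is at most $(1-D^{-D^5})^{\lfloor m^{1/6}\rfloor}=o(1)$. Let $P'$ consist of $P$, the index $0$, the indices that are not good, and the good indices for which this failure occurs. By (6), an element of $V$ that vanishes on $P'$ is zero. Thus $\dim V\le d|P'|$, and $\mathbb E[\mathbf 1_{\mathcal E}\dim V]\le Am/D+o(m)$. Let $m\to\infty$ and then $D\to\infty$. ∎

**Lemma 15 (few small eigenvalues).** *The number of eigenvalues of $J_t^\top J_t$ that are at most $e^{-2\ln^2m}$ is $o(m)$ in probability.*

*Proof.* Let $q$ be a nonzero integer polynomial in $N$ independent standard Gaussians, of degree at most one in each. Then $\mathbb E|q|^{-1/2}\le3^N$. Indeed, write $q=Gq_1+q_0$, where $G$ is one of the variables. If $q_1\not\equiv0$, use $\sup_b\mathbb E|G+b|^{-1/2}\le3$ and apply induction to $q_1$. Otherwise apply induction to $q_0$.

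By Warren (1968), $M$ real polynomials of degree at most two in $N\le M$ variables have at most $(8eM/N)^N$ strict sign patterns. The array $(s_i(X_j))$ therefore has at most $e^{Am\ln m}$ possible values. For each fixed value, each of the at most $2^{t+p}$ minors of $J_t$ is an integer polynomial in the input coordinates, of degree at most one in each. By Markov's inequality and a union bound, with high probability all of these polynomials that are not identically zero have absolute value at least $e^{-Am\ln m}$.

The product of the nonzero singular values of $J_t$ is at least the absolute value of any minor of order $\mathrm{rank}\,J_t$. It is therefore at least $e^{-Am\ln m}$. With high probability, every singular value is at most $m^2$. Hence at most $Am/\ln m$ nonzero singular values are at most $e^{-\ln^2m}$. Lemma 14 accounts for the zero eigenvalues. ∎

A further $o(m)$ samples remove the remaining small eigenvalues.

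**Proof of Theorem 1.** Let $M_j=J_j^\top J_j$, and let $n_j(\lambda)$ count its eigenvalues that are at most $\lambda$. Apply Lemma 15 with $(1+\alpha)/2$ in place of $\alpha$, and let $t_0$ be the resulting sample size. There is a deterministic power of two $k_0=o(m)$ such that $n_{t_0}(e^{-2\ln^2m})\le2k_0$ with high probability. Work on this event and on $\mathcal E$, and add inputs in stages.

A stage begins with $n_j(\lambda)\le2k$ for some $\lambda\le1$. Set $\kappa=\tau^2/(4pm^2)$, $\lambda_1=\lambda/p$ and $\lambda_2=\kappa^2\lambda_1$. The stage ends when $n_j(\lambda_2)<k$. Define
$$\Psi_j=\ln\det(M_j+\lambda_1I)-\ln\det(M_j+\lambda_2I)\ge0.$$
At the start of the stage, $\Psi_j\le2k\ln(\lambda_1/\lambda_2)+p\lambda_1/\lambda\le5k\ln(1/\kappa)$. With $\Phi=\Phi(X_{j+1})$,
$$\Psi_j-\Psi_{j+1}=\ln\frac{1+\Phi^\top(M_j+\lambda_2I)^{-1}\Phi}{1+\Phi^\top(M_j+\lambda_1I)^{-1}\Phi}\ge0.\tag{7}$$

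During the stage, the eigenvectors with eigenvalue at most $\lambda_2$ span a space $U$ of dimension at least $k$. An extreme point $u$ of $U\cap[-1,1]^p$ has at least $k$ coordinates equal to $\pm1$. It therefore has at least $k/d$ blocks of norm at least one. By Lemma 12 and (4), with conditional probability at least $c(k/m)^{4/5}$, we have $|u^\top\Phi|\ge\tau$ and $|\Phi|\le m$.

When this happens, the numerator in (7) is at least $\tau^2/(2p\lambda_2)$ and the denominator is at most $2m^2/\lambda_1$. So $\Psi$ drops by at least $\ln(1/\kappa)$. There can be at most $5k$ such drops, and hence the expected length of the stage is at most $Ak^{1/5}m^{4/5}$.

Run stages with $k=k_0,k_0/2,\dots,1$, passing $\lambda_2$ to the next stage as $\lambda$. Their total expected length is at most $Ak_0^{1/5}m^{4/5}=o(m)$, while $t-t_0\ge cm$. With high probability, all stages end by time $t$. Each of the $O(\ln m)$ stages multiplies $\lambda$ by at least $e^{-A\ln^2m}$, and no eigenvalue lies below the final value. ∎

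### A.3 From the Jacobian to the Network

**Proof of Theorem 2.** Split the inputs into a first batch of size $\lceil(1+\alpha)md/2\rceil$, with Jacobian $J$, and a second batch of size at least $cm$. Choose $\Lambda=e^{A\ln^3m}\ge1/\tau$ so that, by Theorem 1, $|Ju|\ge|u|/\Lambda$ for all $u$ with high probability. Let
$$G=\{x:|x|\le\ln m,\ |w_i^\top x|\ge m^{-3}\text{ for all }i\le m\}.$$
Since $\mu(G^c)\le2m^{-2}$, all inputs lie in $G$ with high probability.

Let $g=\hat h-h$ and $\Delta=m^{-5/6}$. Pair a unit of $h$ with a unit of $\hat h$ when their angle is less than $\Delta/2$, and orient the latter so that their inner product is positive. Each unit has at most one partner. This expresses $g$ as $u_0^\top x$ plus at most $2m$ terms with mutual angles at least $\Delta/2$.

Let $\gamma$ be the largest size, including $|u_0|$, so that $|g(x)|\le4m\gamma|x|$. The case $\gamma=0$ is trivial. Regularity is invariant under scaling, so assume $\gamma=1$. It suffices to rule out, simultaneously for all such $g$, that
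$$\max_j|g(X_j)|\le\Lambda^{-4}.\tag{8}$$

*Large weights.* A unit with absolute weight at least $m^4$ must belong to a pair $\hat a|\hat w^\top x|-a|w_i^\top x|$. The vector $u_i=\hat a\hat w-aw_i$ has norm at most one, which forces $a\hat a>0$ and $|a|\ge m^4-1$. On $G$ we have $|u_i^\top x|<|aw_i^\top x|$. So $\hat w^\top x$ and $w_i^\top x$ have the same sign, and the pair equals $s_i(x)u_i^\top x$. Set $u_i=0$ for all other $i\ge1$.

*Other weights.* Discard the remaining units with absolute weight at most $\Lambda^{-4}$. By regularity, at most $A\ln^5m$ units are left. Each has the form $\pm|v^\top x|$ with $|v|<m^4$. Round each $v$ to a fixed grid with accuracy $\Lambda^{-4}$. The sum $q$ of the rounded units belongs to a deterministic set $\mathcal Q$ with $\ln|\mathcal Q|\le A\ln^8m$, and
$$|g-u^\top\Phi-q|\le m^2\Lambda^{-4}\quad\text{on }G.$$

For each $q\in\mathcal Q$, let $\mathbf q$ be its vector of values on the first batch, and define
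$$u^q=-(J^\top J)^{-1}J^\top\mathbf q,\qquad g^q=(u^q)^\top\Phi+q,\qquad G_q=\{x\in G:|g^q(x)|\ge1/(2\Lambda)\}.$$
The sets $G_q$ do not depend on the second batch.

If (8) holds, then $|Ju+\mathbf q|\le m^3\Lambda^{-4}$. Hence $|u-u^q|\le m^3\Lambda^{-3}$, and $|g-g^q|\le\Lambda^{-2}$ on $G$. Lemma 12, with $k=1$ and $\rho=\Delta/2$, now gives $\mu(G_q)\ge c\Delta$. Yet by (8), $G_q$ contains no input from the second batch. The probability that some $q\in\mathcal Q$ has both properties is at most $|\mathcal Q|e^{-c\Delta m}\to0$. ∎

## Appendix B. Proofs of High-Probability Error Bounds

### B.1 The Upper Bound

**Proof of Theorem 3.** We first check that $f_m$ is regular with high probability. Separation follows from (2). Let $k=\lceil\ln^2m\rceil$. We have $\mathbb P(B_i<m^{-2})\le Am^{-2}$ and $\mathbb E[R_{i+k}/R_i]=(K/(K+1))^k$. So with high probability, $B_i\ge m^{-2}$ and $R_{i+k-1}\le m^{-3}R_{i-1}$ for all $i\le m$. For $l\ge i+k$, this gives $\theta_l\le R_{i+k-1}\le\theta_i/m$. Each interval $[b,eb]$ therefore contains at most $k$ of the first $m$ weights.

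Let $b=e^{-m/(\alpha K)}$. By (1), with high probability $f_m$ is within $b/2$ of $f$ on the inputs used. The algorithm then finds a regular $\hat h$, which is within $2b$ of $f_m$ on those inputs. Therefore
$$\mathcal L\overset{(a)}{\le}2\|\hat h-f_m\|^2+2\|f_m-f\|^2\overset{(b)}{\le}e^{-2m/(\alpha K)+o(m)},$$
where $(a)$ follows from Lemma 9 and $(b)$ from Theorem 2 and (1). Since $m\ge\min\{n,t/d\}/\alpha-2$, any $\alpha$ with $2/\alpha^2>2-\epsilon$ suffices. ∎

### B.2 Misspecification Error

**Proof of Theorem 4.** By (2), the first $2n$ directions are $1/n$-separated with high probability. For any $\hat f$ of width $n$, some $w_i$ with $i\le n+1$ then has angle at least $1/(2n)$ from every direction of $\hat f$.

Let $g=f_{2n}-\hat f$ and $\delta=n^{-3}$. By Lemma 10, the arc of length $\delta$ crosses $w_i$ and no other direction of $g$ with probability at least $\delta/\pi-18n^2\delta^2\ge\delta/4$. On this event, $\nabla g$ changes by at least $\theta_i$. Hence $\mu(|\nabla g|\ge\theta_i/2)\ge n^{-3}/8$.

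By Lemma 11, $|g|\ge\theta_in^{-d-3}/2$ on a subset of $\{|x|\le\ln n\}$ of measure at least $n^{-3}/16$. By (1), this lower bound is at least $e^{-n/K-o(n)}$, while $|f-f_{2n}|\le e^{-2n/K+o(n)}$ on the same set. Lemma 9 gives $\mathcal L\ge e^{-2n/K-o(n)}$, uniformly in $\hat f$. ∎

### B.3 Estimation Error

We vary slightly more than $t$ parameters while keeping all labels fixed. The weights sum to one, so the variation must also preserve one nonlinear function.

**Proof of Theorem 5.** Let $m=\lceil(t+2)/d\rceil$, $v_i=\theta_iw_i$, $v=(v_1,\dots,v_m)$ and $\psi(v)=\sum_i|v_i|$. Condition on the inputs, the seed, all signs $\varsigma_i$, and $(B_i,w_i)_{i>m}$. These are independent of $v$. For a fixed function $f_{\rm tail}$, we then have
$$f(x)=f_v(x)=\sqrt{K+1}\sum_{i\le m}\varsigma_i\mathrm{ReLU}(v_i^\top x)+(1-\psi(v))f_{\rm tail}(x).$$
A change of variables from $(B_i,w_i)_{i\le m}$ shows that $v$ has density proportional to
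$$R_m^{K-1}\prod_{i<m}R_i^{-1}\prod_{i\le m}|v_i|^{1-d},\qquad R_i=1-\sum_{l\le i}|v_l|.\tag{9}$$

Partition the values of $v$, up to a null set, into open regions according to the pattern $(\mathrm{sign}(v_i^\top X_j))_{i,j}$. Within a region, the labels are determined by $\psi(v)$ and $t$ linear functionals of $v$. Since $md\ge t+2$, each region has orthonormal vectors $z,z'$ that these functionals annihilate. Fix such a pair for each region.

Let $b=e^{-(1+\epsilon/4)m/K}$. Call $v$ *typical* if:

1. $R_m\ge b$ and $|v_i|\ge b$ for all $i$;
2. $|w_i^\top X_j|\ge t^{-3}|X_j|$ for all $i,j$;
3. the $w_i$ are $2m^{-5/6}$-separated;
4. $|\partial_z\psi(v)|=|\sum_iw_i^\top z_i|\ge t^{-d-2}$, where $z$ belongs to the region of $v$.

The first three conditions hold with high probability by (1), a union bound, and (2), respectively. For the fourth, some block has $|z_i|\ge m^{-1/2}$. Given all directions other than $w_i$, at most $At^{d-1}$ patterns are possible. A coordinate of $w_i$ has bounded density, so each pattern with $|z_i|\ge m^{-1/2}$ contributes failure probability at most $A\sqrt m\,t^{-d-2}$. Summing over patterns and over $i$ gives $Am^{3/2}t^{-3}=o(1)$.

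For each region, partition $\mathbb R^{md}$ into two-dimensional squares with sides of length $r=bt^{-d-4}$ parallel to $z$ and $z'$. Let $Q$ be a square containing a typical point of that region. Relative to that point, each $w_i$ and $\partial_z\psi$ change on $Q$ by at most $3r/b$. Each $|v_i|$ and $R_i$ changes by a relative amount at most $2\sqrt m\,r/b$. It follows that $Q$ lies in the region and that (9) varies on $Q$ by a factor of at most two. Throughout $Q$, we also have $|\partial_z\psi|\ge t^{-d-2}/2$, and directions with distinct indices have angle at least $m^{-5/6}$, even when taken at different points of $Q$.

Let $S$ be the set of $v$ for which the algorithm has $\mathcal L<e^{-(2+\epsilon)t/(dK)}$. Suppose that $v,v'\in S\cap Q$ and $\psi(v)=\psi(v')$. They produce the same data and hence the same $\hat f$. The difference $f_v-f_{v'}$ is a linear function plus $m$ terms of sizes $\sqrt{K+1}\,|v_i-v_i'|/2$. Thus
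$$|v-v'|\overset{(a)}{\le}e^{A\ln^2m}\,\mathrm{dist}(f_v,f_{v'})\overset{(b)}{\le}\zeta:=2e^{A\ln^2m-(1+\epsilon/2)t/(dK)}.$$
Here $(a)$ follows from Lemmas 12 and 9, with the largest size scaled to one, $k=1$ and $\rho=m^{-5/6}$. Step $(b)$ follows from Lemma 9 and the triangle inequality.

The map $v\mapsto(\psi(v),z'^\top v)$ is injective on $Q$, and its Jacobian has absolute value at least $t^{-d-2}/2$. On $S\cap Q$, its first coordinate ranges over an interval of length at most $2r\sqrt m$. For each value of the first coordinate, the second ranges over a set of diameter at most $\zeta$. Therefore
$$\frac{\mathrm{area}(S\cap Q)}{r^2}\le\frac{4\sqrt m\,t^{d+2}\zeta}{r}=e^{-\epsilon t/(4dK)+o(t)}.$$
Integrating over these squares against (9), and summing over the disjoint regions, gives $\mathbb P(v\in S,\ v\text{ typical})\to0$. ∎

## Appendix C. Proofs Involving Nearly Parallel Units

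### C.1 Lower Bounds

**Lemma 16 (indistinguishable pairs).** *Let $d\ge2$, condition on $(\theta_k)_{k\ge1}$, and suppose that $\theta_i\ge2\theta_l$. There is an event $T_{il}\subseteq\{\angle(w_i,w_l)\le2/t\}$ of probability at least $ct^{-(d-1)}$ such that every algorithm satisfies*
$$\mathbb P\big(\mathcal L\ge c(\theta_l/t)^3\,\big|\,T_{il}\big)\ge1/2.$$

*Proof.* Require that $\varsigma_i=\varsigma_l$ and that $\phi=\arccos(w_i^\top w_l)$ lie in $[1/t,2/t]$. This has probability at least $ct^{-(d-1)}$. Let $w$ be the unit vector along $\theta_iw_i+\theta_lw_l$, and write
$$\theta_iw_i=\alpha_1w+\beta e,\qquad\theta_lw_l=\alpha_2w-\beta e,$$
where $e\perp w$ is a unit vector and $\beta>0$. The angle between $w$ and $w_l$ lies in $[\phi/2,\phi]$. Hence $\alpha_1\ge2\alpha_2>0$, $\beta\ge c\theta_l/t$, and $\beta/\alpha_2\le\tan\phi$.

Define $T_{il}$ by also requiring that $\alpha_2|w^\top X_j|>\beta|e^\top X_j|$ for all $j$. This has conditional probability at least $(1-2\phi/\pi)^t\ge c$.

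Given $w$ and $\phi$, the vector $e$ is uniform on the unit sphere of $w^\perp$. Replacing $e$ by $-e$ therefore preserves the joint law, and it preserves $T_{il}$. On $T_{il}$ it also preserves the data, since the two units sum to $\mathrm{ReLU}((\alpha_1+\alpha_2)w^\top X_j)$ at each input under either sign.

Let $f'$ be the teacher after this replacement. Consider the set where $|x|\le3$, $1\le e^\top x\le2$ and $\beta/2\le\alpha_1w^\top x\le\beta$. Its measure is at least $c\beta$, and on it $|f-f'|\ge(\alpha_1-\alpha_2)w^\top x\ge\beta/4$. Lemma 9 gives $\mathrm{dist}(f,f')^2\ge c\beta^3$. The algorithm returns the same function for $f$ and $f'$, so it has $\mathcal L\ge c\beta^3$ for at least one of them. ∎

**Proof of Theorem 6.** Let $k=\lceil\epsilon Kt^{(d-1)/2}/4\rceil$, which is at most $\epsilon Kt/4+1$. By (1), with high probability $\theta_i\ge2\theta_l$ and $\theta_l\ge e^{-1.1k/K}$ whenever $i\le k/3$ and $2k/3\le l\le k$. Condition on such weights, and let $N=\sum\mathbf 1_{T_{il}}$ over these pairs.

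Lemma 16 gives $\mathbb E[N]\ge c$. The count $N$ is at most the number of pairs among the first $k$ directions with angle at most $2/t$. Pairwise independence of the angles therefore gives $\mathbb E[N^2]\le A$. Let $E=\{\mathcal L\ge e^{-\epsilon t}\}$. Since $c(\theta_l/t)^3\ge e^{-\epsilon t}$ for large $t$, Lemma 16 gives $\mathbb E[N\mathbf 1_E]\ge\mathbb E[N]/2$. By Cauchy–Schwarz, $\mathbb P(E)\ge\mathbb E[N]^2/(4\mathbb E[N^2])\ge c$. ∎

**Proof of the lower bound in Theorem 7.** Lemma 16 with $(i,l)=(1,2)$ gives
$$\mathbb E[\mathcal L]\ge ct^{-(d+2)}\,\mathbb E\big[\theta_2^3\mathbf 1_{\{\theta_1\ge2\theta_2\}}\big],$$
and the last expectation is positive. The bound extends to small $t$ because an algorithm may ignore samples. ∎

### C.2 The Matching Upper Bound

**Proof of the upper bound in Theorem 7.** Since $\mathbb E[R_m]=(K/(K+1))^m$, we can choose $m=\lceil A\ln t\rceil$ with $\mathbb P(R_m>t^{-d-8})\le t^{-d-2}$. Set
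$$b=t^{-d-7},\qquad b'=t^{-d-4},\qquad\rho=\frac{\ln^3t}{t},\qquad\Delta=\frac{\ln^6t}t.$$

*The algorithm.* Take a $t^{-d-8}$-net for each parameter in (3), subject to $|\ell|,|a_i|\le\sqrt{K+1}$. This gives a set $\mathcal N$ of networks with $\ln|\mathcal N|\le A\ln^2t$. Call $h\in\mathcal N$ *consistent* if $|h(X_j)-f(X_j)|\le b|X_j|$ for all $j$. Return a consistent $\Delta$-separated network if there is one, otherwise any consistent network, and otherwise zero. In every case $\mathcal L\le Am^2$.

Except with probability $|\mathcal N|e^{-t\rho}\le t^{-d-2}$, every consistent $h$ satisfies $\mu(|h-f|>b|x|)\le\rho$. Assume this and $R_m\le t^{-d-8}$. The rounding of $f_m$ is then consistent, so the output $h$ is too.

Write $g=h-f_m=u_0^\top x+\sum_{i\le2m}a_i|\tilde w_i^\top x|$. We have $\mu(|g|>2b|x|)\le\rho$. Lemma 11 at level $t^{-2}$, together with $\mu(|x|>t/2)\le t^{-2}$, gives $\mu(|\nabla g|>b')\le2\rho$. So the symmetric set
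$$\mathcal B=\{x:|\nabla g(x)|>b'\text{ or }|\nabla g(-x)|>b'\}$$
has measure at most $4\rho$. In particular $|u_0|\le b'$, because $2u_0=\nabla g(x)+\nabla g(-x)$.

*Grouping the units.* Consider the whole curve $x_s$, and let $\delta=8\pi\rho$. With positive probability it has the following three properties.

1. It spends time at most $\delta$ in $\mathcal B$ during $[0,\pi)$. By Markov's inequality, this has probability at least $1/2$.
2. No two directions of $g$ with angle at least $\Delta$ are crossed within time $\delta$ of each other. Covering by $O(1/\delta)$ intervals of length $2\delta$ and using Lemma 10 bounds the failure probability by $Am^2\delta/\Delta=o(1)$.
3. Whenever two directions $w,w'$ of $g$ have angle less than $\Delta$ and are oriented so that $w^\top w'>0$, they are not crossed in opposite directions within time $\delta$. Such crossings would require the sinusoids $w^\top x_s$ and $w'^\top x_s$ to differ in phase by more than $\pi/2$. Then $w$ and $w'$ would give different signs to $x$ or to $\xi$. So the failure probability is at most $Am^2\Delta=o(1)$.

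Fix such a curve. The crossing times divide $\mathbb R/\pi\mathbb Z$ into intervals, on each of which the curve is inside or outside $\mathcal B$. Group together the units crossed between consecutive outside intervals. Lift the time span of each group to an interval of $\mathbb R$, and orient its directions so that all are crossed upward there.

By the three properties, any two directions in a group have positive inner product and angle less than $\Delta$. The gradient changes across a group by $2\sum a_i\tilde w_i$, and has norm at most $b'$ on both sides. Hence
$$\Big|\sum_{i\in\text{group}}a_i\tilde w_i\Big|\le b'.\tag{10}$$

*The error.* If $w$ is one direction of a group, that group contributes
$$\mathrm{sign}(w^\top x)\Big(\sum a_i\tilde w_i\Big)^\top x+2\sum a_i|\tilde w_i^\top x|\,\mathbf 1\{(\tilde w_i^\top x)(w^\top x)<0\}.$$
Each summand of the second sum has squared norm at most $A\int_0^\Delta\sin^2\phi\,d\phi\le A\Delta^3$. With (10), this gives $\|g\|^2\le Am^2\Delta^3$.

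If $f_m$ is $2\Delta$-separated, more is true. Its rounding is $\Delta$-separated, and therefore so is $h$. Each group then has at most one unit from each network, so by (10) it is a term of size at most $b'$. Thus $\|g\|^2\le Am^2b'^2$.

By (2), this separation fails with probability at most $Am^2\Delta^{d-1}$. Adding the contributions of $f-f_m$ and of the exceptional events, and applying Lemma 9,
$$\mathbb E[\mathcal L]\le Am^4\Delta^{d+2}+Am^2t^{-d-2}\le t^{-(d+2)}(\ln t)^A.\qquad∎$$

## Appendix D. The Efficient Frontier

**Proof of Theorem 8.** Theorems 3–5 give
$$\ln\mathcal M(n,t)=-(2+o(1))\frac{\min\{nd,t\}}{dK}\qquad\text{as }n,t\to\infty.$$
The allocation $n=\lfloor\sqrt C/d\rfloor$, $t=\lfloor\sqrt C\rfloor$ attains $-(2+o(1))\sqrt C/(dK)$.

Suppose that $\min\{n^*d,t^*\}\le(1-\epsilon)\sqrt C$ along a subsequence, for some $\epsilon\in(0,1)$. Increase the arguments until this minimum is $(1-\epsilon)\sqrt C+O(1)$. Since $\mathcal M$ is nonincreasing in each argument,
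$$\ln\mathcal M(n^*,t^*)\ge-(2+o(1))(1-\epsilon)\frac{\sqrt C}{dK},$$
which contradicts optimality. Thus $n^*d$ and $t^*$ are both at least $(1-o(1))\sqrt C$. Their product is at most $C$, which proves the first claim.

For the mean, Theorem 7 with $n=\lceil A\ln C\rceil$ and $t=\lfloor C/(nd)\rfloor$ gives $\mathcal A(n,t)\le C^{-(d+2)}(\ln C)^A$. The same theorem shows that every feasible allocation has $\mathcal A(n,t)\ge c(nd/C)^{d+2}$. Comparing the two bounds gives the stated rate and the bound on $n$. ∎
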